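\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{\sc The Cost of Appraising Projects Separately:\\ Sharp Worst-Case Bounds for State-Promoted Investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a government can improve on the information policies of Rhee, Shim and Zhang (2021). There are $n$ projects with i.i.d.\ binary returns and different spillovers. An investor funds at most one, and can first inspect them one at a time at a cost. In the worst case over economies, the best unrestricted policy beats the best policy of their kind by a factor of exactly $n$. If the government keeps their signals but tolerates inspection, the factor is $(1/4+o(1))\,n/\ln n$. If it may appraise each project separately in any way, even through an adaptive sequence of public tests, the factor is $(3\sqrt6/16+o(1))\sqrt{n/\ln n}$. Thus the constant-factor guarantees known for independent signals fail when the receiver can inspect. The policy that achieves the last two gaps endorses an unprofitable flagship project only when unusually few of its rivals are profitable. With $k\ge(\ln n)^4$ agencies that each appraise $n/k$ projects jointly, the factor is $\min\{(nk)^{1/3},\sqrt n\}$ up to a factor $O(\ln n)$.
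\end{abstract}

\section{Introduction}

A government that cannot finance an industrial project may still get it funded by choosing what investors learn about it. \citet{RSZ}, henceforth RSZ, study this problem with two projects and an investor who can verify returns at a cost. Their policies have three features. The investor is dissuaded from verifying anything. A profitable project is never rejected. And each project is appraised on its own, without reference to the other.

This paper asks what these features cost. How much more can an unrestricted government obtain? How much of the difference can be recovered while appraisals remain separate? Does it help to merge appraisals into a few agencies?

To answer these questions, we keep the payoffs and priors of RSZ, allow any number $n$ of projects, and let the investor inspect projects one after another. We measure a class of policies by the supremum, over all economies, of the ratio of the unrestricted optimum to the best payoff in the class. There are four findings.

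First, with all three features the ratio is exactly $n$. In the two-project economy, the government's payoff can be improved by any factor below two, and never by more than two.

Second, if inspection is tolerated, the ratio is $(1/4+o(1))\,n/\ln n$.

Third, and this is our main result, separate appraisal alone has ratio
\[
\Big(\frac{3\sqrt6}{16}+o(1)\Big)\sqrt{\frac n{\ln n}}.
\]
This holds even if the government runs many public tests in sequence, choosing each in the light of earlier results. In the economies that give the lower bound, a joint appraisal gets the government's favorite project funded with probability tending to $1/4$. Under every separate appraisal that probability tends to zero.

The reason is that the value of checking an endorsement depends on what the investor can do when it proves false. If she can then search for a profitable rival, checking is attractive, and only a very accurate endorsement deters it. A joint appraisal issues false endorsements only when there are slightly fewer profitable rivals than usual, so that searching would not pay. This event can have probability close to one half. Separate appraisals must instead discourage search rival by rival. Each attempt risks advertising that rival, and these risks accumulate.

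Lastly, partial consolidation leaves a polynomial loss. With $k\ge(\ln n)^4$ agencies of equal size, the ratio is $\min\{(nk)^{1/3},\sqrt n\}$ up to a logarithmic factor. Its exponent does not fall until there are fewer than $\sqrt n$ agencies.

\section{Related Literature}

Our work builds on Bayesian persuasion \citep{KG} and is closest to the literature comparing independent and joint signals. \citet{DX} show that independent signals obtain at least 63 percent of the optimum when the receiver's actions are i.i.d. \citet{BIC} prove the tight guarantee $1-(1-1/n)^n$ for persuading a customer to join one of $n$ independent locations, and extend it to heterogeneous sender payoffs under a further condition. Their unbounded gaps use correlated states. \citet{GHHS} obtain constant factors for independent actions when, for example, the receiver has a safe option that is optimal under the prior. In these papers the receiver cannot inspect. Here returns are i.i.d.\ and not investing beats every project under the prior, but inspection gives the investor a risky alternative, namely search. Our positive results borrow from this literature the idea of bounding the optimum by funding probabilities project by project.

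\citet{JWX} study a receiver who cares about a sum of independent coordinates. They show that independent signals induce action with probability at least a constant times the square of the joint probability, that the square is necessary, and that certain non-additive payoffs give exponential gaps. So unbounded gaps under independent priors are known for other payoffs. Our contribution is to show that inspection creates such a gap in the project selection problem, and to find its size. Like them, we obtain guarantees by counting only the event that a single source sends a persuasive signal.

A second strand lets the receiver learn after being persuaded \citep{BRV,MM}. \citet{MM} show that an unrestricted sender can do without such learning. Proposition \ref{prop:deter} measures the failure of this principle for the signals of RSZ. Our investor faces the search problem of \citet{W} with optional inspection \citep{D}, and Lemma \ref{lem:quiet} is a reservation-value argument in that tradition. Our treatment of adaptive tests uses the product form of transcript probabilities, a standard tool in communication complexity \citep{KN}.

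Section \ref{sec:model} presents the model. Section \ref{sec:bench} studies the policies of RSZ, and Section \ref{sec:main} relaxes them. Section \ref{sec:concl} concludes. The Appendix contains all proofs.

\section{The Model}\label{sec:model}

There are a policy maker (PM), an investor, and $n\ge2$ projects. Their returns $\theta_i\in\{0,1\}$ are i.i.d., and project $i$ is \emph{good} ($\theta_i=1$) with probability $p$. Funding a project costs $c$, where $0<p<c<1$. The spillovers satisfy $\mu_1\ge\dots\ge\mu_n>c$, and we write $w_i=\mu_i-c$. We call project 1 the \emph{flagship} and the others its \emph{rivals}.

PM commits to a policy, which is a finite-valued signal about $(\theta_1,\dots,\theta_n)$. After seeing the signal, the investor may inspect projects one at a time, in any order, and stop when she wishes. Each inspection costs $e>0$ and reveals one return. She then funds at most one project, inspected or not. If she funds $i$, she receives $\theta_i-c$ before inspection costs, and PM receives $\theta_i+w_i$. Otherwise both amounts are zero. She breaks ties in PM's favor. An \emph{economy} is a choice of $(p,c,e,\mu_1,\dots,\mu_n)$.

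To \emph{endorse project $i$ at level} $r\in[p,1]$ is to use a binary signal about $\theta_i$ that gives posterior $r$ with probability $p/r$, and posterior $0$ otherwise. In the first case we say that the project is endorsed. These are the signals of RSZ. Level $p$ discloses nothing, and level $1$ discloses everything.

\begin{definition}[Classes of policies]
A policy is
\begin{enumerate}
\item \emph{separable} if the returns are independent conditional on each signal realization;
\item \emph{lenient} if it endorses the projects independently, at some levels $r_1,\dots,r_n$;
\item \emph{deterring} if it is lenient and, after each realization, the investor has a best response without inspection. In this class she plays such a response.
\end{enumerate}
\end{definition}

Deterring policies are those allowed by the signals and the equilibrium definition of RSZ. Separable policies include all independent signals. They also include every finite sequence of public single-project tests in which each test depends on earlier results. Indeed, the likelihood of a transcript is then a product of factors that each involve one $\theta_i$.

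Let $D$, $L$ and $S$ be PM's supremum payoffs from deterring, lenient and separable policies. Let $J$ be the supremum over all policies, and $F=\E\max_i\theta_i(1+w_i)$ the payoff from full disclosure. Then
\[
0<F\le D\le L\le S\le J.
\]
Suprema of ratios are taken over all economies with $n$ projects.

\section{Benchmark Analysis: Policies That Deter Inspection}\label{sec:bench}

Consider a single project that is good with probability $q$. Funding it yields $q-c$, inspecting it first yields $q(1-c)-e$, and doing nothing yields zero. Funding is therefore optimal exactly when\footnote{These are the two requirements in Section 4 of RSZ. Their printed expression for $\underline\sigma$ omits a factor $1/c$. We work from the primitives and do not use their formulas for the optimal policy.}
\[
q\ge\tau:=\max\{c,\,1-e/c\}.
\]
We often use $p<c\le\tau<1$ and $e\ge c(1-\tau)$. With many projects the condition $q\ge\tau$ is still necessary, and this limits every policy. Define
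\[
\ell=\min\{n,\lceil\tau/p\rceil\},\qquad W=\frac p\tau\sum_{i\le\ell}w_i.
\]

\begin{lemma}\label{lem:basic}
Under any policy, a project is funded only at a belief of at least $\tau$, and hence with probability at most $p/\tau$. Moreover,
\[
J\le F/\tau\qquad\text{and}\qquad J\le1-(1-p)^n+W\le F+W.
\]
\end{lemma}

The condition $q\ge\tau$ is no longer sufficient. If two projects are endorsed at level $\tau$, the investor can inspect one and keep the other in reserve, which changes her payoff by $\tau(1-\tau)-e$. To deter this, PM may have to be strict with all projects but one.

\begin{proposition}[The cost of deterrence]\label{prop:deter}
For every $n\ge2$, $\sup J/D=\sup L/D=n$.
\end{proposition}

In some economies, then, PM gains nearly the whole factor $n$ just by letting the investor inspect. We next ask how far this remedy goes in general.

\section{Information Design When Inspection Is Tolerated}\label{sec:main}

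\subsection{What Separate Appraisal Guarantees}

For $v\in[c,1)$, call a belief about a group of projects \emph{$v$-quiet} if an investor who faces only that group, with funding cost $v$ in place of $c$, cannot earn a positive expected payoff. A single project with belief $q$ is $v$-quiet exactly when $q\le v$ and $q(1-v)\le e$.

\begin{lemma}\label{lem:quiet}
Suppose that, under the investor's belief, the projects other than $i$ form $v$-quiet groups, and that these groups and $\theta_i$ are mutually independent. If project $i$ is good with probability at least $\max\{v,1-e/v\}$, then funding it immediately is a best response.
\end{lemma}

PM can use this by shortlisting the $\ell$ projects with the largest spillovers. There are three simple ways to handle the others. PM can say nothing about them and make endorsements more accurate. PM can disclose them fully. Or PM can occasionally certify a good one, so that silence is mildly bad news. These give the three bounds below, in order.

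\begin{proposition}[Guarantees]\label{prop:guar}
In every economy,
\[
\frac JL\le5+\frac{\tau-c}{\tau^2},\qquad
\frac JL\le1+\frac4{(1-c)^n},\qquad
\frac JS\le1+4\exp\Big(\frac{nc(\tau-c)}{(1-c)^2}\Big).
\]
The policies that achieve these bounds use independent binary signals.
\end{proposition}

\subsection{The Gain from Joint Appraisal}

Let $K$ be the number of good rivals. The next policy always endorses a good flagship, and endorses a bad one only when $K\le en-1$.

\begin{proposition}[A joint policy]\label{prop:joint}
Suppose that $e\le c(1-c)$ and $\Pr(K\le en-1)\ge p/\tau$. Then some policy gets the flagship funded with probability $p/\tau$, under a best response that never inspects.
\end{proposition}

By Lemma \ref{lem:basic}, PM could not get the flagship funded more often even if it had no rivals.

Separable policies face a tighter limit. Let $q_i$ be the investor's belief about project $i$ when she stops inspecting. Let $G_x$ be the event that she funds the flagship with $q_1\le x$.

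\begin{lemma}\label{lem:sep}
Suppose that $e\le c(1-c)$. Let $x\in[\tau,1)$ and $v=e/(1-x)$, and let $u\in(v,1)$ satisfy $\hat p:=e/(1-u)<p$. Under any separable policy and any best response,
\[
\E[q_1\one_{G_x}]\le p\,\frac u{u-v}\,\exp\big(-(n-1)(p-\hat p)\big).
\]
Under a lenient policy, the bound holds with $\hat p$ replaced by $0$.
\end{lemma}

To compare the two results, suppose that $p$, $c$ and $\tau$ are of the same small order, and that $p-e$ is of order $c^2$. The joint policy needs $K$ to fall about $nc^2$ below its mean. This is a small fraction of a standard deviation as long as $nc^3$ is small. Separable policies pay a factor that is exponential in $nc^2$. They are therefore ineffective once $nc^2$ is a large enough multiple of $\ln n$. With the right constants, this example meets Proposition \ref{prop:guar}.

\begin{proposition}[The cost of separate appraisal]\label{prop:main}
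As $n\to\infty$,
\[
\sup\frac JS=\Big(\frac{3\sqrt6}{16}+o(1)\Big)\sqrt{\frac n{\ln n}}
\qquad\text{and}\qquad
\sup\frac JL=\Big(\frac14+o(1)\Big)\frac n{\ln n}.
\]
The first formula also holds if $S$ is restricted to independent binary signals.
\end{proposition}

Richer signals and adaptive testing therefore do not improve the worst case, even in its leading constant. Leniency, which is harmless with one project, matters a great deal with many, because a lenient signal cannot convey mildly bad news.

\subsection{Comparative Statics}

In the economies behind Proposition \ref{prop:main}, both $p/c$ and $e/c$ tend to one. The next result shows that the same force operates for any fixed ratios with $e<p<c$.

\begin{proposition}[Comparative statics in the inspection cost]\label{prop:e}
\leavevmode
\begin{enumerate}
\item[(i)] If $e\ge p(1-c)$, then $J\le5L$.
\item[(ii)] Fix $0<a<b<1$ and let $e=ac$ and $p=bc$. Let $c\to0$ and $np\to\infty$ with $np=o(\ln(1/p))$. Then a joint policy eventually gets the flagship funded with probability $p/(1-a)$. Under every separable policy this probability is at most $(1+o(1))p$.
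\end{enumerate}
\end{proposition}

Full disclosure already gets the flagship funded with probability $p$. In part (ii), separate appraisal thus adds asymptotically nothing to that probability, while joint appraisal attains the upper bound of Lemma \ref{lem:basic}. Since $J\le2F$ when $e\le c/2$, a ratio $J/S$ above five requires $c/2<e<p(1-c)$. If $e$ measures financial development, as in RSZ, large gains from joint appraisal occur only at an intermediate stage.

Finally, divide the projects among $k$ agencies, each responsible for $n/k$ of them. Let $S_k$ be PM's supremum payoff from policies whose posteriors are independent across agencies. Each agency may then appraise its own projects jointly, and $S_1=J$ and $S_n=S$.

\begin{proposition}[Comparative statics in the number of agencies]\label{prop:k}
Let $n$ be sufficiently large, let $k\ge(\ln n)^4$ divide $n$, and put $m=\min\{(nk)^{1/3},\sqrt n\}$. For every division into $k$ equal agencies,
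\[
\frac m{300\ln n}\le\sup\frac J{S_k}\le30\,m.
\]
The upper bound is achieved by agencies that send independent signals.
\end{proposition}

\section{Conclusion}\label{sec:concl}

We have measured the room for improvement in the investment promotion problem of RSZ. As their restrictions are lifted in turn, the worst-case loss falls from $n$ to order $n/\ln n$, and then to order $\sqrt{n/\ln n}$. The remaining loss can be removed only by making the investor's beliefs about different projects correlated. The useful correlation is simple: finding that an endorsement was false should also be bad news about the alternatives.

These are worst-case statements, and the lower bounds use rare successes and an investor who can inspect sequentially. We have not closed the logarithmic gap in Proposition \ref{prop:k}, or determined the loss with a bounded number of agencies.

\begin{thebibliography}{99}

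\bibitem[Bizzotto et al.(2020)]{BRV}
Bizzotto, J., J. R\"udiger, and A. Vigier. 2020. ``Testing, Disclosure and Approval.'' \emph{Journal of Economic Theory} 187.

\bibitem[Doval(2018)]{D}
Doval, L. 2018. ``Whether or Not to Open Pandora's Box.'' \emph{Journal of Economic Theory} 175.

\bibitem[Dughmi and Xu(2016)]{DX}
Dughmi, S., and H. Xu. 2016. ``Algorithmic Bayesian Persuasion.'' \emph{Proceedings of STOC}. arXiv:1503.05988.

\bibitem[Gradwohl et al.(2022)]{GHHS}
Gradwohl, R., N. Hahn, M. Hoefer, and R. Smorodinsky. 2022. ``Algorithms for Persuasion with Limited Communication.'' \emph{Mathematics of Operations Research} 47. arXiv:2007.12489.

\bibitem[Jia et al.(2026)]{JWX}
Jia, S., K. Wang, and R. Xu. 2026. ``Persuasion by Parts.'' arXiv:2611.02845.

\bibitem[Kamenica and Gentzkow(2011)]{KG}
Kamenica, E., and M. Gentzkow. 2011. ``Bayesian Persuasion.'' \emph{American Economic Review} 101.

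\bibitem[Kushilevitz and Nisan(1997)]{KN}
Kushilevitz, E., and N. Nisan. 1997. \emph{Communication Complexity}. Cambridge University Press.

\bibitem[Matyskov\'a and Montes(2023)]{MM}
Matyskov\'a, L., and A. Montes. 2023. ``Bayesian Persuasion with Costly Information Acquisition.'' \emph{Journal of Economic Theory} 211.

\bibitem[Mirzavand Boroujeni et al.(2025)]{BIC}
Mirzavand Boroujeni, N., K. Iyer, and W. L. Cooper. 2025. ``Decentralized Signaling Mechanisms.'' arXiv:2504.14163.

\bibitem[Rhee et al.(2021)]{RSZ}
Rhee, K., M. Shim, and J. Zhang. 2021. ``State-Promoted Investment for Industrial Reforms: an Information Design Approach.'' arXiv preprint, May 2021.

\bibitem[Weitzman(1979)]{W}
Weitzman, M. L. 1979. ``Optimal Search for the Best Alternative.'' \emph{Econometrica} 47.

\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}

We use two observations about the investor. First, once she finds a good project, she can do no better than fund it. To bound her payoff, it is thus enough to consider \emph{list strategies}. She inspects distinct projects in a fixed order and funds the first good one. If all are bad, she quits or funds an uninspected project. Second, say that she \emph{touches} a project if she inspects or funds it. Each touched project costs her at least $\min\{e,c\}$, so
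\begin{equation}\label{eq:touch}
\text{her payoff}\ \le\ \one\{\text{she funds a good project}\}-\min\{e,c\}\cdot\#\{\text{touched projects}\}.
\end{equation}
The same bound applies to the part of her payoff that comes from any subset of the projects.

\begin{proof}[Proof of Lemma \ref{lem:basic}]
When the investor funds $i$, she could instead quit, or inspect $i$ and fund it only if it is good. So her belief is at least $\tau$. Let $x_i$ be the probability that $i$ is funded, and $y_i$ the probability that it is funded and good. Then $\tau x_i\le y_i\le p$. PM's payoff is
\[
\sum_i(y_i+w_ix_i)\le\frac1\tau\sum_iy_i(1+w_i)\le\frac F\tau.
\]
Next, $\sum_iy_i\le1-(1-p)^n\le F$. If $\ell=n$, then $\sum_iw_ix_i\le W$ is immediate. Otherwise $\sum_ix_i\le1\le\ell p/\tau$, and
$\sum_iw_ix_i\le w_\ell\sum_ix_i+\sum_{i\le\ell}(w_i-w_\ell)x_i\le W$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:deter}]
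We first show $J\le nD$. If $p\ge1/n$, then $J\le1+w_1\le np(1+w_1)\le nF$. If $p<1/n$, endorse the flagship at level $\tau$ and disclose all rivals. The investor funds the good rival of lowest index if there is one, and otherwise funds the flagship if it is endorsed. This policy is deterring, and it funds a good project with probability $1-(1-p)^n$. For each $j$, its funding probabilities satisfy
\[
\sum_{i\le j}x_i=1-(1-p)^{j-1}+(1-p)^{j-1}(1-p)^{n-j}\frac p\tau
\ \ge\ (1-p)^{n-j}\frac p\tau\ \ge\ \frac jn\cdot\frac p\tau.
\]
Since $w_i$ is nonincreasing, summation by parts gives $\sum_iw_ix_i\ge\frac p{n\tau}\sum_iw_i\ge W/n$. Lemma \ref{lem:basic} now gives $J\le nD$.

For the lower bound, choose $\tau\in(0,1/2)$ and set $c=\tau/2$ and $e=c(1-\tau)$, which is consistent with the definition of $\tau$. Let $p<c$ and $w_i=M$ for all $i$. Suppose that a deterring policy has two levels $r_i\ge r_j$ in $[\tau,1/2]$. With positive probability, both projects are endorsed and all other beliefs are at most $p$. Without inspection the investor then earns $r_i-c$. By inspecting $i$, and funding $j$ if $i$ is bad, she gains $(1-r_i)r_j-e\ge\tau/2-e>0$, a contradiction.

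So at most one level lies in $[\tau,1/2]$. Projects with lower levels are never funded, and those with higher levels are funded with probability at most $2p$. Hence $D\le(M+1)(p/\tau+2np)$. If PM instead endorses every project at level $\tau$, a project is funded whenever it is the only one endorsed. Hence $L\ge Mn(p/\tau)(1-p/\tau)^{n-1}$. Let $M\to\infty$, then $p\to0$, then $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quiet}]
Let $q$ be the belief about $i$, and fix any strategy. Raising the funding cost from $c$ to $v$ lowers its payoff by at most $v-c$. At cost $v$, split the payoff into one term for $i$ and one for each group. Each term is the net return from funding there, less the cost of inspections there. From the standpoint of one group, all other observations are independent random draws. So its term is the payoff of a randomized strategy for that group alone, and has nonpositive expectation. In the same way, the term for $i$ has expectation at most $\max\{0,q-v,q(1-v)-e\}=q-v$. The original expected payoff is therefore at most $q-c$.
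\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:guar}]
If $\tau>1/2$, then $J\le2F$ and all three bounds hold. Assume $\tau\le1/2$.

Endorse projects $1,\dots,\ell$ independently at a level $r\in[2\tau,1]$ with $r\ge\max\{v,1-e/v\}$. Suppose that, independently of this, the remaining projects are appraised so that they form independent $v$-quiet groups with probability at least $\pi$. A given shortlisted project is the only one endorsed with probability
\[
\frac pr\Big(1-\frac pr\Big)^{\ell-1}\ge\frac pr\Big(1-\frac\tau r\Big),
\]
because $(\ell-1)p<\tau$. If the remaining projects are also quiet, funding it is a best response by Lemma \ref{lem:quiet}. PM's payoff is never negative, so its expectation is at least
\begin{equation}\label{eq:short}
\pi\,\frac\tau r\Big(1-\frac\tau r\Big)W.
\end{equation}
We combine this with $J\le F+W$.

For the first bound, disclose nothing about the remaining projects. They are $\tau$-quiet, since $p<\tau$ and $p(1-\tau)\le e$. Take $v=\tau$, $\pi=1$ and $r=\max\{2\tau,\,1-c/\tau+c\}$. This is admissible because $e\ge c(1-\tau)$. The ratio $y=r/\tau$ lies between $2$ and $2+(\tau-c)/\tau^2$, and \eqref{eq:short} gives $W/L\le y^2/(y-1)\le y+2$.

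For the other two bounds take $v=c$ and $r=2\tau$, so that \eqref{eq:short} equals $\pi W/4$. Full disclosure of the remaining projects allows $\pi=(1-c)^n$, which proves the second bound.

For the third, let $d=c(1-\tau)/(1-c)\le c$. Any belief of at most $d$ is $c$-quiet. If $p\le d$, disclose nothing about the remaining projects. Otherwise give each an independent signal with posteriors $d$ and $1$. Posterior $d$ has probability
\[
\frac{1-p}{1-d}\ge\frac{1-c}{1-d}=\Big(1+\frac{c(\tau-c)}{(1-c)^2}\Big)^{-1}.
\]
In both cases we may take $\pi=\exp\big(-nc(\tau-c)/(1-c)^2\big)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:joint}]
Here $e=c(1-\tau)$. Endorse the flagship whenever $\theta_1=1$. If $\theta_1=0$ and $K\le en-1$, endorse it with a constant probability, chosen so that false endorsements have total probability $p(1-\tau)/\tau$. This is possible because $(1-p)\Pr(K\le en-1)\ge(1-\tau)p/\tau$. Absent an endorsement, disclose all returns. An endorsement has probability $p/\tau$ and gives belief $\tau$. We show that no list strategy then beats funding the flagship immediately.

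\emph{Step 1: if $\theta_1=0$, the rivals contribute at most zero to her expected payoff.} In this state she touches at most some number $t'$ of rivals in a fixed order, stopping at the first good one. Extend the order to all rivals, and let $T$ be the position of the first good one. By \eqref{eq:touch}, the contribution is at most $\one\{T\le t'\}-e\min\{T,t'\}$. Condition on $K=j\le en-1$. The claim is clear if $j=0$ or $t'=0$. Otherwise the good rivals form a uniformly random $j$-subset, so
\[
\Pr(T=s\mid T\ge s)=\frac j{n-s}\qquad\text{and}\qquad\E T=\frac n{j+1}.
\]
The ratio $\Pr(T\le t')/\E\min\{T,t'\}$ is the average of these hazard rates over $s\le t'$, with weights $\Pr(T\ge s)$. The rates increase in $s$, so the ratio is at most the average over all $s$. That average is $1/\E T=(j+1)/n\le e$, as required.

\emph{Step 2: comparison across the two states.} Let $t$ be the number of rivals that the strategy inspects before touching the flagship, if all its inspections fail. If it never touches the flagship, let $t$ be the length of its list. Define
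\[
(\gamma_0,\gamma_1)=
\begin{cases}
(e,\,e)&\text{if it then inspects the flagship,}\\
(c,\,0)&\text{if it then funds the flagship uninspected,}\\
(0,\,1-c)&\text{if it never touches the flagship.}
\end{cases}
\]
Put $\alpha=1-(1-p)^t$.

Given $\theta_1=1$, the rivals have their prior distribution. On average she inspects $\alpha/p$ of these $t$ rivals, and they all fail with probability $1-\alpha$. Funding an uninspected rival yields $p-c<0$. So, relative to the payoff $1-c$ from immediate funding, she loses at least $\alpha e/p+(1-\alpha)\gamma_1$.

Given $\theta_1=0$, the count $K$ is stochastically smaller than under the prior, so the $t$ rivals all fail with probability at least $1-\alpha$. By Step 1, relative to the payoff $-c$ from immediate funding, she gains at most $c-(1-\alpha)\gamma_0$.

Using $(1-\tau)c=e$, her expected gain is at most
\[
\alpha e\Big(1-\frac\tau p\Big)+(1-\alpha)\big[e-(1-\tau)\gamma_0-\tau\gamma_1\big].
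\]
The first term is nonpositive. The bracket is zero in the first two cases. In the third it is $e-\tau(1-c)\le e-c(1-c)\le0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
Inspection preserves independence, so the investor's final belief is the product of its marginals $q_i$. On $G_x$, instead of funding the flagship, she could inspect it, fund it if it is good, and otherwise search among the rivals. If that search has expected payoff $V$, she gains $(1-q_1)(c+V)-e$. Optimality therefore requires
\begin{equation}\label{eq:V}
c+V\le\frac e{1-q_1}\le v.
\end{equation}
Note that $v\ge c$, since $x\ge\tau$.

Let $H=\{i\ge2:q_i>\hat p\}$ and $P=\prod_{i\in H}(1-q_i)$. Let the search inspect the members of $H$ in turn and fund the first good one. Inspecting $i\in H$ yields $q_i(1-c)-e\ge q_i(u-c)$, so $V\ge(u-c)(1-P)$. By \eqref{eq:V}, $P\ge(u-v)/(u-c)\ge(u-v)/u$. Hence on $G_x$,
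\begin{equation}\label{eq:prod}
\prod_{i\ge2}(1-q_i)\ge\frac{u-v}u\,(1-\hat p)^{n-1}.
\end{equation}
Now $q_1\prod_{i\ge2}(1-q_i)$ is her final probability that the flagship is the only good project. Its expectation is $p(1-p)^{n-1}$. Therefore
\[
\E[q_1\one_{G_x}]\le p\,\frac u{u-v}\Big(\frac{1-p}{1-\hat p}\Big)^{n-1},
\]
and $(1-p)/(1-\hat p)\le\exp(-(p-\hat p))$.

Under a lenient policy, each final belief is either $0$ or at least $p$. Rivals outside $H$ then have $q_i=0$, and the factor $(1-\hat p)^{n-1}$ can be dropped from \eqref{eq:prod}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
\emph{Upper bounds.} Let $\rho=J/S$. We may assume $\rho\ge\sqrt n/\ln n$. Lemma \ref{lem:basic} gives $c\le\tau\le1/\rho=o(1)$. The third bound of Proposition \ref{prop:guar} then gives $nc(\tau-c)\ge(1/2-o(1))\ln n$. With $z=c/\tau$, the first bound gives
\[
\rho-5\le\frac{\tau-c}{\tau^2}=\frac{z^{1/2}(1-z)^{3/2}}{\sqrt{c(\tau-c)}}
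\le\frac{3\sqrt3}{16}\sqrt{\frac{(2+o(1))n}{\ln n}},
\]
since the numerator is largest at $z=1/4$. This argument uses only independent binary signals.

Now let $\rho=J/L$, and assume $\rho\ge n/(\ln n)^2$. Again $c=o(1)$, and the second bound gives $nc\ge(1-o(1))\ln n$. The first gives $\rho-5\le z(1-z)/c\le1/(4c)$, as required.

\emph{A family of economies.} Let $w_1=M$ and $w_i=1$ for $i\ge2$. If the flagship is funded with probability $x_1$, PM's payoff lies in $[Mx_1,Mx_1+2]$. As $M$ is arbitrary, it suffices to compare the attainable values of $x_1$. For a constant $A>2$, set
\begin{equation}\label{eq:family}
p=c-c^3,\qquad e=c(1-Ac),\qquad\text{with }nc\to\infty\text{ and }nc^3\to0.
\end{equation}
Then $\tau=Ac$. The mean of $K$ differs from $en-1$ by $O(nc^2+1)=o(\sqrt{nc})$, and its variance is $(1+o(1))nc$. By the central limit theorem, $\Pr(K\le en-1)\to1/2$, while $p/\tau<1/A<1/2$. So for large $n$, Proposition \ref{prop:joint} gives a joint policy with $x_1=p/(Ac)$.

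Fix $x\in(0,1-1/A)$ and $B\in(1/(1-x),A)$, and apply Lemma \ref{lem:sep} with $u=Bc$. Then $u/(u-v)=O(1)$ and $p-\hat p=(A-B+o(1))c^2$. Uniformly over policies and best responses,
\begin{equation}\label{eq:G}
\E[q_1\one_{G_x}]\le
\begin{cases}
O(p)\exp\big(-(A-B+o(1))nc^2\big)&\text{for separable policies,}\\
O(p)\exp\big(-(1+o(1))nc\big)&\text{for lenient policies.}
\end{cases}
\end{equation}
Also, $q_1\ge\tau$ on $G_x$, and Markov's inequality gives
\begin{equation}\label{eq:markov}
x_1\le\Pr(G_x)+p/x.
\end{equation}

\emph{Lower bound for separable policies.} Fix $\delta>0$, and take $A=4$ and $c=\sqrt{(1+\delta)\ln n/(6n)}$. The first line of \eqref{eq:G} becomes $p\,n^{-(4-B)(1+\delta)/6+o(1)}$. For a small enough constant $x_0>0$, we can take $B$ so close to $1$ that $(4-B)(1+\delta)/6>1/2$. Since $\tau\ge n^{-1/2}$, it follows that $\Pr(G_{x_0})=o(p)$. For any fixed $x\in(x_0,3/4)$, \eqref{eq:G} also gives
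\[
\Pr(G_x\setminus G_{x_0})\le\E[q_1\one_{G_x}]/x_0=o(p).
\]
Letting $x\uparrow3/4$ in \eqref{eq:markov}, we get $x_1\le(4/3+o(1))p$. Hence
\[
\sup\frac JS\ge\frac{3-o(1)}{16c}=\Big(\frac{3\sqrt6}{16\sqrt{1+\delta}}-o(1)\Big)\sqrt{\frac n{\ln n}}.
\]
Now let $\delta\to0$.

\emph{Lower bound for lenient policies.} Take $A=2+\delta$ and $c=(1+\delta)\ln n/n$. For fixed $x<1-1/A$, the second line of \eqref{eq:G} gives $\Pr(G_x)\le p\,n^{-1-\delta+o(1)}/\tau=o(p)$. By \eqref{eq:markov}, $\sup J/L\ge(1-1/A-o(1))/(Ac)$. Letting $\delta\to0$ gives the constant $1/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:e}]
For (i), we may assume $\tau\le1/2$. Undisclosed projects are $c$-quiet. So \eqref{eq:short} with $v=c$, $r=2\tau$ and $\pi=1$ gives $L\ge W/4$, and $J\le F+W\le5L$.

For (ii), eventually $\tau=1-a$ and $en\ge1$. Also $\Pr(K=0)=p^{o(1)}\ge p/\tau$, so Proposition \ref{prop:joint} applies. Now use Lemma \ref{lem:sep} with constants $x\in[\tau,1)$ and $u\in(0,1-a/b)$. Then $v\to0$, and $\hat p/p$ is a constant below one. Since $np\to\infty$, we get $\Pr(G_x)\le\E[q_1\one_{G_x}]/\tau=o(p)$. Apply \eqref{eq:markov} and let $x\uparrow1$.
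\end{proof}

The last proof needs a test by which one agency makes its projects quiet.

\begin{lemma}\label{lem:test}
Consider $g$ projects, and let $\lambda=gp$. Suppose that $\tau\le1/2$ and $72\tau\sqrt\lambda<1$. There is a test of these projects that fails with probability at most $72\tau\sqrt\lambda$, and leaves a $c$-quiet belief when it passes.
\end{lemma}

\begin{proof}
Note that $p(1-\tau)\le\min\{e,c\}$. If $\lambda\le1$, split each belief independently into $p(1-\tau)$ and $1$, and pass if no belief is $1$. The resulting belief is $c$-quiet by \eqref{eq:touch}. The test fails with probability at most $2gp\tau\le2\tau\sqrt\lambda$.

If $\lambda>1$, let $I$ be the set of integers within $2\sqrt\lambda+2$ of $\lambda$, so that $|I|\le9\sqrt\lambda$. When $j$ projects are good, pass with probability
\[
f(j)=1-8\tau\,|\{i\in I:i<j\}|\ \ge\ 1-72\tau\sqrt\lambda.
\]
Let $Z_j$ be binomial with parameters $(j,p)$. Consider a list strategy that touches $t\le g$ projects if all of them are bad. By \eqref{eq:touch}, its expected payoff after a pass, multiplied by the probability of a pass, is at most
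\[
\sum_{s=1}^tp(1-p)^{s-1}\Delta_s,\qquad\text{where }\ \Delta_s=\E f(1+Z_{g-s})-(1-\tau)\E f(Z_{g-s+1}).
\]
Conditioning on one trial gives
\[
\E f(Z_{g-s+1})-\E f(1+Z_{g-s})=8\tau(1-p)\Pr(Z_{g-s}\in I).
\]
Since $p\le1/2$, we have $\Delta_s\le\tau-4\tau\Pr(Z_{g-s}\in I)\le\tau$. For $s\le\lceil1/p\rceil$, the mean of $Z_{g-s}$ is within $2$ of $\lambda$ and its variance is at most $\lambda$. Chebyshev's inequality then gives $\Pr(Z_{g-s}\in I)\ge3/4$, so $\Delta_s\le-2\tau$. If $t\le\lceil1/p\rceil$, every term is negative. Otherwise the first $\lceil1/p\rceil$ terms have total weight above $1/2$, and the rest have total weight below $1/2$. In both cases the sum is nonpositive.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:k}]
Let $g=n/k$.

\emph{Upper bound.} Since $S_k\ge S$, Proposition \ref{prop:main} gives $J/S_k\le30\sqrt n$ for large $n$. If $\tau\ge(nk)^{-1/3}/30$, Lemma \ref{lem:basic} gives $J/S_k\le30(nk)^{1/3}$. Otherwise, endorse projects $1,\dots,\ell$ independently at level $2\tau$, and let each agency apply Lemma \ref{lem:test} to its remaining projects. Some test fails with probability at most
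\[
72k\tau\sqrt{gp}\le72\sqrt{nk\tau^3}\le72/30^{3/2}<1/2.
\]
By \eqref{eq:short}, $S_k\ge W/8$, and so $J/S_k\le9$.

\emph{Lower bound.} Use the family \eqref{eq:family} with $A=6$ and $c=24\ln n/m$. Its conditions hold because $nc^3=O((\ln n)^3/\min\{k,\sqrt n\})\to0$. All estimates below are uniform in $k$. A joint policy attains $x_1=p/(6c)$. We show that $\Pr(G_{1/2})=o(p)$ whenever posteriors are independent across agencies. Then \eqref{eq:markov} gives $x_1\le(2+o(1))p$, and $\sup J/S_k\ge m/((288+o(1))\ln n)$.

Consider inspecting all of one agency's projects in random order until a good one is found. If $j$ of them are good, the expected number of inspections is $N(j)=(g+1)/(j+1)$ for $j\ge1$, and $N(0)=g$. Define
\[
\phi(j)=(1-4c)\one\{j\ge1\}-eN(j),\qquad
\beta=\max\{1,(n/k^2)^{1/3}\},\qquad
h=(1-\beta\phi)_+.
\]
Note that $\phi\le1$ and $\beta c=24\ln n/\min\{k,\sqrt n\}\to0$. Let $K_1,\dots,K_{k-1}$ count the good projects in the agencies that do not hold the flagship. Write $\E_*$ and $\Pr_*$ for the investor's final belief, which is independent across agencies.

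\emph{Step 1: on $G_{1/2}$ we have $\prod_i\E_*h(K_i)\ge1/2$.} Let $a_i=\E_*\phi(K_i)$ and $s_i=\Pr_*(K_i\ge1)$. Let $H=\{i:a_i>0\}$ and $P=\prod_{i\in H}(1-s_i)$. Searching agency $i$ as above, and funding the good project if one is found, yields $a_i+3cs_i$. Search the agencies in $H$ in turn, stopping at the first success. Each is reached with probability at least $P$, so the search is worth
\[
V\ge P\sum_{i\in H}a_i+3c(1-P).
\]
These agencies are independent of the flagship, so \eqref{eq:V} applies with $v=2e\le2c$ and gives $V\le c$. Hence $P\ge2/3$ and $\sum_{i\in H}a_i\le3c/2$. Since $\E_*h(K_i)\ge1-\beta a_i$, the product is at least $1-3\beta c/2\ge1/2$.

\emph{Step 2: under the prior, $(\E h(K_1))^{k-1}\le n^{-2}$.} The search of one agency succeeds with probability $1-(1-p)^g$ and makes $(1-(1-p)^g)/p$ inspections on average. Thus
\[
\E\phi=(1-4c-e/p)\big(1-(1-p)^g\big)\ge(1-o(1))\,c\min\{1,gp\}.
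\]
Also $\E h=1-\beta\E\phi+\E(\beta\phi-1)_+$. So it suffices to show that
\[
(k-1)\beta\,\E\phi\ge(24-o(1))\ln n\qquad\text{and}\qquad k\,\E(\beta\phi-1)_+=o(1).
\]

If $k\ge\sqrt n$, then $\beta=1$ and $(\beta\phi-1)_+=0$. The first estimate follows from $kc\ge24\ln n$ and $ncp=(576+o(1))(\ln n)^2$.

If $k<\sqrt n$, then $k\beta c=24\ln n$ and $\lambda:=gp=(24+o(1))\beta^2\ln n$, which gives the first estimate. Next, $\beta\phi(j)>1$ implies $j+1>eg(1+1/\beta)$. We have $eg\ge(1-6c)\lambda$, $\beta c\to0$ and $\beta/\lambda\to0$. So for large $n$ this implies $j\ge(1+\frac1{2\beta})\lambda$. The Chernoff bound $\Pr(K_1\ge(1+\eta)\lambda)\le\exp(-\eta^2\lambda/3)$, valid for $0<\eta\le1$, gives
\[
k\,\E(\beta\phi-1)_+\le k\beta\exp\big(-\lambda/(12\beta^2)\big)=k\beta\,n^{-2+o(1)}=o(1).
\]

\emph{Step 3.} By Step 1, independence across agencies, and iterated expectations,
\[
\frac\tau2\Pr(G_{1/2})\le\E\Big[q_1\prod_i\E_*h(K_i)\Big]=\E\Big[\theta_1\prod_ih(K_i)\Big]=p\,(\E h(K_1))^{k-1}\le pn^{-2}.
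\]
Since $\tau\ge n^{-1/2}$, we conclude that $\Pr(G_{1/2})=o(p)$.
\end{proof}

\end{document}
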